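# Resilient and constrained consensus after one attack-free step: An exact network condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus against $F$ Byzantine agents classically needs a $(2F+1)$-connected network. We show that one attack-free exchange between neighbors removes this barrier, without signatures, pre-installed keys, trusted agents or a detectability assumption. We consider $M$ identical stabilizable linear agents with bounded inputs and dynamics that are not asymptotically stable. They exchange real-valued messages synchronously over a known undirected graph and may randomize. The adversary is absent at time $0$. Afterwards it hears every message and has the full memory of the agents it controls. For every family of possible attack sets, we characterize the graphs on which the normal agents can almost surely converge to a common free trajectory that starts in the box spanned by their initial states. Convergence is global if no mode grows exponentially, and holds for small initial disagreement otherwise. With at most $F$ adversarial agents in total and $M\ge3F$, the condition is exactly $(F+1)$-connectivity. For $M>3F$ the protocol has polynomial cost and also tolerates adversarial links within the budget $F$. For $2F<M<3F$ we find the smallest connectivity that always suffices. Both randomization and the attack-free step are needed. For $F$-local attacks, even $2F$-robustness remains insufficient.

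**Keywords:** Resilient consensus, Constrained consensus, Byzantine attacks, Network connectivity, Distributed MPC

## 1 Introduction

A multi-agent system (MAS) resists adversarial agents by means of redundant communication links. Since links are costly, one wants to know how few are enough. Wei, Zhang, Zhang and Shi [1] asked whether detection can lower the usual requirement of $2F+1$ for linear agents with input constraints. Their distributed model predictive control (DMPC) scheme, designed for $(F+1)$-robust graphs, discards a neighbor whose prediction leaves a tube around its previous prediction. Their analysis assumes that attacks are detected, so it does not cover an attacker who stays inside the tube.

They also assume, to initialize the detector, that no attack occurs at the initial time. This paper determines exactly what that assumption is worth. Two lines of earlier work are relevant.

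*Network requirements:* Mean-subsequence-reduced algorithms tolerate $F$-local attacks on $(2F+1)$-robust graphs [2]. A recent history-based method requires a normal majority in each normal agent's neighborhood [3]. Against $F$ Byzantine agents in total, arbitrary protocols need $M>3F$ and connectivity $2F+1$ [4,5]. If no agent can tell different neighbors different things, connectivity $\lfloor 3F/2\rfloor+1$ and minimum degree $2F$ are necessary and sufficient [6]. With an infrastructure of unforgeable signatures, the conditions become $M>2F$ and connectivity $F+1$; see [7] for this and its extension to directed graphs.

*Keys and attack-free periods:* Connectivity can be traded for pre-installed pairwise keys [8], or for local broadcast combined with random keys [9,10]. In key infection [11], neighboring sensors exchange keys before an attacker is fully deployed. Closest to our setting, Fitzi, Gisin, Maurer and von Rotz [12] use a cheat-free run of a precomputation protocol to tolerate any minority later. They require secure channels between all pairs of agents. In a sparse network a single step carries nothing beyond one hop, and every key is known to its author, who may turn adversarial. *On which networks is that single step enough?*

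*Contributions:* Under Assumptions 1 and 2 below, we answer this question completely.

- For an arbitrary family of attack sets, resilient constrained consensus is achievable if and only if the graph is *bridged* (Definition 1 and Theorem 2).
- For at most $F$ adversarial agents and $M\ge3F$, this means $(F+1)$-connectivity, which would be needed even with signatures. We find the sharp connectivity threshold for every $M>2F$ (Theorem 3).
- For $M>3F$, a polynomial-cost detection algorithm attains $F+1$ against any mixture of $F$ adversarial agents and links. Finitely many keys keep it running forever.

The main idea is that each relay gives a secret to the two agents on either side of it at time $0$. A path with no attacked element then refutes every forgery, and a path with one attacked element still confirms the truth. Among $F+1$ disjoint paths, the unattacked ones outnumber those attacked twice or more, so the truth always scores highest.

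Section 2 formulates the problem. Section 3 constructs reliable channels, and Section 4 builds the controller on them. Section 5 proves the main theorems. Examples and conclusions follow in Sections 6 and 7.

*Notations:* $\rho(A)$ is the spectral radius of $A$. The graph $\mathcal G-T$ is obtained from $\mathcal G$ by deleting the vertices in $T$. The *box* of a set of vectors is the product of their coordinate ranges.

## 2 Preliminaries and problem formulation

### 2.1 Graph theory

Let $\mathcal G$ be an undirected graph on a set $\mathcal V$ of $M$ agents. It is *$r$-connected* if $M>r$ and deleting fewer than $r$ vertices leaves it connected. A set is *$r$-reachable* if one of its vertices has at least $r$ neighbors outside it. The graph is *$r$-robust* if, of any two disjoint nonempty sets, at least one is $r$-reachable. Robustness implies connectivity of the same order [2].

The set $T^*$ of adversarial agents is an unknown member of a family $\mathcal T$ of subsets of $\mathcal V$, with $\emptyset\in\mathcal T$ and $\mathcal V\notin\mathcal T$. The other agents are *normal*. The *$F$-total* family consists of the sets of size at most $F<M$. The *$F$-local* family consists of the proper subsets $T$ such that every agent outside $T$ has at most $F$ neighbors in $T$.

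**Definition 1** (Bridged graph). The graph $\mathcal G$ is *$\mathcal T$-bridged* if the following two conditions hold. The sets in them need not be distinct.

- **(C1)** For all $S,T\in\mathcal T$, the following graph on $\mathcal V\setminus(S\cup T)$ is connected: two agents are joined if they are neighbors in $\mathcal G$ or have a common neighbor outside $S\cap T$.
- **(C2)** Suppose that $T_0,T_1,T_2\in\mathcal T$ cover $\mathcal V$, and let $E_k$ be the set of agents that lie in $T_k$ and in neither of the other two sets. Then there are three agents, one from each $E_k$, one of which is adjacent to the other two.

In particular, (C2) fails if two members of $\mathcal T$ cover $\mathcal V$.

### 2.2 Resilient consensus of the constrained MAS

Agent $i$ measures its own state, which obeys
$$x_i(t+1)=Ax_i(t)+Bu_i(t),\qquad x_i(t)\in\mathbb R^n,\quad u_i(t)\in\mathcal U_i. \tag{1}$$

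**Assumption 1.** The pair $(A,B)$ is stabilizable and $\rho(A)\ge1$. Each $\mathcal U_i$ is compact and convex, with the origin in its interior.

If $\rho(A)<1$, zero inputs already give consensus.

The agents know $\mathcal G$ and $\mathcal T$, and have independent private random tapes. At each time, an agent sends a real vector to each neighbor and chooses its input. These are measurable functions of its own states, its tape and the messages it received earlier. Missing or malformed messages are read as zero.

**Assumption 2.** At time $0$ all agents follow the protocol, and no message is altered or overheard. From time $1$ on, an adversary controls the agents in $T^*$ and reads every new message in the network. It knows all initial states, the tapes of $T^*$, and all messages sent or received by $T^*$ at time $0$. Its strategy is measurable and otherwise arbitrary.

**Definition 2.** A protocol achieves *resilient consensus with radius* $\delta\in(0,\infty]$ if the following properties hold almost surely, for every $T^*\in\mathcal T$ and every adversary, whenever $\|x_i(0)-x_j(0)\|_\infty\le\delta$ for all normal $i,j$.

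1. *Resilient agreement:* There is a vector $z$ such that $x_i(t)-A^tz\to0$ for all normal $i$.
2. *Validity:* This $z$ lies in the box of the normal initial states.
3. *Constraint satisfaction:* $u_i(t)\in\mathcal U_i$ for all normal $i$ and all $t$.

Validity is not required in [1]. We impose it to exclude protocols that simply drive every agent to the origin.

## 3 Keys and distributed detection

### 3.1 Tags

A *key* for messages in $\mathbb R^p$ is a standard Gaussian vector $k\in\mathbb R^{p+1}$. The *tag* of a message $m$ is
$$h_k(m)=k^{\rm T}(1,m),$$
and a *test* of a pair $(m',\sigma')$ checks whether $h_k(m')=\sigma'$. This is a real-valued form of one-time authentication [13]. All keys below are drawn independently and distributed at time $0$. Every invocation of a subprotocol has its own keys.

**Lemma 1.** Suppose that, up to some time, the adversary's information and the messages sent after time $0$ depend on $k$ only through at most one tag $h_k(m)$ and the outcomes of tests. Then, almost surely, no test up to that time succeeds except on the pair $(m,h_k(m))$ after it has been issued.

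*Proof.* Consider a modified execution in which tests succeed exactly on the pair already issued. In it, $m$ does not depend on $k$. For a given test, condition on all other randomness, and on the tag if it has been issued. The tested pair $(m',\sigma')$ is then fixed. If no tag has been issued, or if $m'\ne m$, then $h_k(m')$ is a nondegenerate Gaussian variable; in the second case this is because $(1,m')$ is not parallel to $(1,m)$. Hence the true test almost surely gives the modified answer. There are countably many tests, so the two executions coincide almost surely. ∎

### 3.2 Distributed detection algorithm

Suppose that $\mathcal G$ is $(F+1)$-connected. In this subsection the adversary controls at most $F$ *elements*, each an agent or a link. On an adversarial link it may replace messages from time $1$ on.

For normal agents $i\ne j$, fix $F+1$ internally disjoint paths from $i$ to $j$, which exist by Menger's theorem.

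**Algorithm 1** (Transmission of $m$ from $i$ to $j$).

0. At time $0$, each inner vertex of each path gives one key to both its predecessor, called the *tagger*, and its successor, called the *tester*. If the path is the single link $ij$, then $i$ gives a key to $j$, and they are its tagger and tester.
1. Agent $i$ sends $m$ along every path. Each tagger tags the value that reaches it and returns the tag to $i$ along its path.
2. Agent $i$ sends a *packet*, consisting of $m$ and all the tags, along every path.
3. Agent $j$ sends all $F+1$ packets it received back along every path. For each packet, each tester tests the packet's message and the tag that belongs to its key. It reports the results to $j$ along its path.
4. The *score* of a packet is the number of paths that report at least one success for it. Agent $j$ accepts the message of a packet with the highest score.

Steps 1–4 take at most $5M$ time steps. The message need not be known at time $0$.

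**Lemma 2.** Agent $j$ accepts $m$ almost surely.

*Proof.* Let $n_0$, $n_1$ and $n_2$ count the paths with no, one and at least two adversarial elements. Then $n_0+n_1+n_2=F+1$ and $n_1+2n_2\le F$, so
$$n_0\ge n_2+1. \tag{2}$$
In particular, the packet formed by $i$ reaches $j$.

Consider a path with at most one adversarial element. It has a key for which the segments from $i$ to the tagger and from the tester to $j$ contain no adversarial element. If the element is an agent, take the key that this agent distributed. If it is a link, take the key distributed by an inner endpoint, or the only key if the path is a single link. If there is no such element, take any key. The tagger and the tester hold the same key, by Assumption 2. Thus $i$ obtains a correct tag, and the tester's report of success reaches $j$. The true packet therefore scores at least $n_0+n_1$.

On a path with no adversarial element, the keys are held only by normal agents, they tag only $m$, and all reports are truthful. By Lemma 1, such a path reports no success for a packet whose message differs from $m$. That packet scores at most $n_1+n_2$, which is less than $n_0+n_1$ by (2). ∎

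Keys cannot be distributed in this way after time $0$. Discarding the paths that have been caught lying makes further keys unnecessary.

**Lemma 3.** With $6F$ sets of keys for Algorithm 1 in each direction, agents $i$ and $j$ can exchange infinite sequences of messages of fixed dimension, with bounded delay and almost surely without error.

*Proof.* Divide time into frames of $6M$ steps. In each frame, each of the two agents sends a *note*, consisting of its message and a flag, along all paths. Each keeps a list of *live* paths, initially all of them. It has a *conflict* if its live paths deliver different notes. If it has none, it accepts their common note. The remaining rules are as follows.

- An agent sets its flag in frame $\tau+1$ exactly when it had a conflict in frame $\tau$.
- An agent that sees a set flag on a live path in frame $\tau+1$ performs Steps 1–2 in frame $\tau+2$. The transmitted message consists of $\tau$ and its own note of frame $\tau$. It uses its next unused key set and attaches the number of that set.
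- An agent that had a conflict in frame $\tau$ performs Steps 3–4 in frame $\tau+2$, on the packets marked $\tau$. It accepts the winning note and deletes every path that delivered another note in frame $\tau$.

We argue by induction over the frames, on the almost sure event of Lemma 1. Unattacked paths stay live, so a note accepted without conflict is correct, and every true flag is seen. Each key on an unattacked path tags at most one message, which includes its frame number. A packet marked $\tau$ with a false note therefore fails on these paths, whichever key set it names. The count in Lemma 2 shows that conflicts are resolved correctly, so only attacked paths are deleted.

Charge each conflict to a live path that delivered a false note. From its first false note on, a path is live for at most three frames. Hence each agent has at most $3F$ conflicts. An agent spends a key set only after a true flag, which follows a conflict of the other agent, or after a false flag, which causes a conflict of its own. Thus $6F$ key sets suffice. ∎

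### 3.3 General attack families

We return to adversarial agents and an arbitrary family $\mathcal T$. The reduction to pairs of attack sets in the next proof is a standard device [14].

**Lemma 4.** Under (C1), any normal agent $i$ can transmit a message to any normal agent $j$ in a fixed time, almost surely without error.

*Proof.* Let $\mathcal T_{ij}$ consist of the members of $\mathcal T$ that contain neither $i$ nor $j$. For $S,T\in\mathcal T_{ij}$, we first give a transmission that is correct when $T^*\in\{S,T\}$.

Relay the message along a path from $i$ to $j$ in the graph of (C1). All vertices of this path are normal, so steps along links of $\mathcal G$ are correct. Consider a step from $a$ to $b$ with a common neighbor $c\notin S\cap T$. By symmetry, let $c\notin S$. At time $0$, agent $c$ gives a key $k$ to $a$ and $b$.

Agent $a$ sends its value $m$ through $c$. It also sends $(m,h_k(m))$ along a path in $\mathcal G-T$, which is connected by (C1) for the pair $(T,T)$. Agent $b$ takes the second value if it passes the test, and the first otherwise. If $T^*=T$, the second value arrives intact and passes. If $T^*=S$, the first value arrives intact and only normal agents hold $k$, so a false second value fails by Lemma 1.

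Run this transmission for all ordered pairs, and let $m_{S,T}$ be the value received by $j$. Agent $j$ selects a set $S$ for which the values $m_{S,T}$, $T\in\mathcal T_{ij}$, all coincide, and accepts their common value. The set $T^*$ qualifies. Any qualifying $S$ gives the value $m_{S,T^*}$, which is correct. ∎

## 4 DMPC for resilient consensus

### 4.1 Agreement on a reference

Let $\mathcal G$ be $\mathcal T$-bridged. After time $0$, all messages in this subsection travel in synchronous rounds over the channels of Lemma 4. These channels are reliable but not secret.

The first half of the next proof uses information checking [15], in the manner of the three-party protocols of [16].

**Lemma 5.** Let $d$ be adjacent to $a$ and $b$, and let at most one of these three agents be adversarial. Then each of them can broadcast a real number $m$ to the triple: almost surely its normal members output the same number, which is $m$ if the sender is normal.

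*Proof.* The sender always outputs $m$.

*Sender $a$; the case of $b$ is symmetric.* At time $0$, agent $d$ draws independent standard Gaussian vectors $\alpha,\beta,\theta\in\mathbb R^2$. It gives $(\alpha,\beta)$ to $a$ and $(\theta,\theta^{\rm T}\alpha,\theta^{\rm T}\beta)$ to $b$.

In the first round, $a$ sends $(m,\alpha+m\beta)$ to $b$ and $m$ to $d$. In the second round, $b$ and $d$ forward to each other what they received. Each of them now holds a pair $(m',\sigma')$ and a number $m''$. Agent $d$ checks whether $\sigma'=\alpha+m'\beta$, and agent $b$ checks whether $\theta^{\rm T}(\sigma'-\alpha-m'\beta)=0$. Each outputs $m'$ if its check succeeds and $m''$ otherwise.

If $a$ is adversarial, then $b$ and $d$ hold the same data. The vector $\sigma'-\alpha-m'\beta$ is independent of $\theta$, so the two checks agree almost surely. If $a$ and $b$ are normal, then $b$ outputs $m$, and so does $d$ if it is normal.

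Finally, let $b$ be adversarial, and let $\nu$ be a unit vector orthogonal to $\theta$. Then $k=(\nu^{\rm T}\alpha,\nu^{\rm T}\beta)$ is a key independent of the data given to $b$. The message from $a$ reveals only $h_k(m)$ about it. A successful check by $d$ implies $h_k(m')=\nu^{\rm T}\sigma'$, so $m'=m$ by Lemma 1. Since $d$ also holds $m''=m$, it outputs $m$.

*Sender $d$.* At time $0$, agent $d$ draws keys $k_a,k_b\in\mathbb R^2$ and $\ell_a,\ell_b\in\mathbb R^3$. It gives $k_a$, $\ell_a$ and the *certificate* $h_{\ell_b}(k_a)$ to $a$, and the symmetric data to $b$.

In the first round, $d$ sends the record $(m,h_{k_a}(m),h_{k_b}(m))$ to both. In the second, $a$ and $b$ exchange the records they received. In the third, they exchange $k_a$ and $k_b$ with their certificates.

An agent that finds the other's certificate invalid outputs the value it received from $d$. Otherwise it keeps those of its two records in which both tags are correct. It outputs the smallest value kept, or zero if none is kept.

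If $a$ and $b$ are normal, both certificates are valid, because they were issued at time $0$. The two agents then hold the same records and the same keys $k_a,k_b$. Their outputs coincide, and equal $m$ if $d$ is normal.

Suppose that $b$ is adversarial; the case of $a$ is symmetric. By Lemma 1 for $\ell_a$, either $b$ presents the true $k_b$, or its certificate fails and $a$ outputs $m$. In the first case, $a$ keeps the record from $d$. The record from $b$ was fixed before $k_a$ and its certificate were disclosed. By Lemma 1 for $k_a$, it is kept only if its value is $m$. Thus $a$ outputs $m$. ∎

The induction in the next proof is a median version of the player simulation of Hirt and Maurer [17].

**Lemma 6.** There is a protocol of fixed duration in which every agent has a real input and, almost surely, all normal agents output the same number in the range of the normal inputs.

*Proof.* By induction on the size of a nonempty subfamily $\mathcal T'\subseteq\mathcal T$, we construct a protocol that is correct whenever $T^*\in\mathcal T'$.

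Let $\mathcal T'=\{T_0,T_1,T_2\}$, with repetitions allowed. If some agent lies outside all three sets, it sends its input to everyone. Otherwise, take the triple given by (C2). Exactly one of its members is adversarial. Each member broadcasts its input by Lemma 5 and sends the median of the three results to all agents. The two normal members send the same number, which lies in the required range. Every agent outputs the median of the three numbers it receives.

Now let $\mathcal T'$ contain distinct sets $T_1,\dots,T_4$, and let $\Gamma_l$ be the protocol for $\mathcal T'\setminus\{T_l\}$. Call $l$ *good* if $T^*\ne T_l$. At most one index is not good. For $k=1,2,3$, each agent does the following:

- It runs $\Gamma_k$ on its input and obtains $y_k$.
- It runs $\Gamma_l$ on $y_k$ for each of the three indices $l\ne k$, and takes the median $\hat y_k$ of the results.

It then outputs the median of $\hat y_1,\hat y_2,\hat y_3$.

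If $k$ is good, then $y_k$ is common to the normal agents and lies in the required range. At least two of the three further runs return $y_k$, so $\hat y_k=y_k$. If $k$ is not good, then every $l\ne k$ is good, so $\hat y_k$ is again common. Hence all three values $\hat y_k$ are common, and at least two lie in the required range. So does their median. ∎

Applying Lemma 6 to each coordinate of the initial states gives, by a fixed time $H$, a common vector $z$ in the box of the normal initial states.

### 4.2 DMPC for constrained consensus

Let $\Pi$ be the spectral projector of $A$ for the eigenvalues of modulus at least one. Put $\xi_i(t)=x_i(t)-A^tz$. Agent $i$ uses the following problem $\mathcal P_i$, with a terminal equality constraint as in [18]:
$$
\begin{aligned}
\min_{v_0,\dots,v_{N-1}\in\mathcal U_i}\quad&\sum_{k=0}^{N-1}\big(\|\Pi\zeta_k\|^2+\|v_k\|^2\big)\\
\text{s.t.}\quad&\zeta_0=\xi_i(t),\quad \zeta_{k+1}=A\zeta_k+Bv_k,\quad \Pi\zeta_N=0 .
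\end{aligned}
$$

**Algorithm 2** (Consensus protocol of agent $i$).

1. At time $0$, distribute the keys.
2. Until time $H$, apply $u_i=0$ and compute $z$ with the other agents.
3. At time $H$, fix the smallest horizon $N\ge1$ for which $\mathcal P_i$ is feasible.
4. At every time $t\ge H$, solve $\mathcal P_i$ and apply the first optimal input.

## 5 Theoretical analysis

### 5.1 Recursive feasibility analysis

**Theorem 1.** Under Assumption 1, for every $H$ there is $\delta>0$ with the following property. If $\|x_i(0)-z\|_\infty\le\delta$, then the horizon in Step 3 exists, $\mathcal P_i$ is feasible for all $t\ge H$, and $\xi_i(t)\to0$. If $\rho(A)=1$, one can take $\delta=\infty$.

*Proof.* Let $A_u$ be the restriction of $A$ to the range of $\Pi$, and let $B_u=\Pi B$. Then $A_u$ is invertible and $(A_u,B_u)$ is controllable. The problem $\mathcal P_i$ is feasible exactly when $\Pi\xi_i(t)$ lies in
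$$\mathcal C_N=\Big\{-\sum_{k=0}^{N-1}A_u^{-k-1}B_uv_k:\ v_k\in\mathcal U_i\Big\}.$$
These convex sets increase with $N$, and $\mathcal C_n$ is a neighborhood of zero in the range of $\Pi$. Since $\xi_i(H)=A^H(x_i(0)-z)$, a small $\delta$ ensures feasibility at time $H$.

For $\rho(A)=1$ we recall the classical argument [19]. If $\bigcup_N\mathcal C_N$ were not the whole range of $\Pi$, some nonzero functional $\eta^{\rm T}$ would be bounded above on it. Since $\mathcal U_i$ contains a ball about zero, this would give $\sum_k\|\eta^{\rm T}A_u^{-k}B_u\|<\infty$. Controllability would then give $\eta^{\rm T}A_u^{-k}\to0$. This is impossible, because all eigenvalues of $A_u^{-1}$ have modulus one.

Shifting an optimal sequence and appending a zero input gives a feasible sequence at the next time. The optimal value $V_i$ therefore satisfies
$$V_i(t+1)\le V_i(t)-\|\Pi\xi_i(t)\|^2-\|u_i(t)\|^2 .$$
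Thus $\Pi\xi_i(t)\to0$ and $u_i(t)\to0$. The component $(I-\Pi)\xi_i$ obeys a Schur stable system with vanishing input, so it also tends to zero. ∎

### 5.2 Consensus analysis

For necessity we adapt the scenario method of [5]. There are two new difficulties: the adversary must be truthful at time $0$, and it does not know the secrets distributed among normal agents.

Fix a protocol and $\delta>0$. Since $\rho(A)\ge1$, there is a vector $e$ with $\|e\|_\infty\le\delta$ and $A^te\not\to0$. A *seed* of an agent consists of an initial state in $\{0,e\}$ and a correctly distributed tape.

Take sets $T_0,\dots,T_J\in\mathcal T$ and nonempty sets $P_1,\dots,P_J$. Suppose that $P_j$ is a union of components of $\mathcal G-(T_{j-1}\cup T_j)$ and that $P_j\cap P_{j+1}=\emptyset$. A *copy* is a pair $(v,j)$ with $v\notin T_j$, where $(v,j-1)$ and $(v,j)$ are identified for $v\in P_j$. The copies $(v,j)$ form *scenario* $j$. All other copies are *foreign* to $j$.

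Give every agent $v$ seeds $\omega_v^0,\dots,\omega_v^J$ with deterministic initial states. These seeds may be correlated, but the families of different agents are independent. Let $\mu_{vw}^j$ be the message that $\omega_v^j$ prescribes for the neighbor $w$ at time $0$.

**Lemma 7.** The protocol does not achieve resilient consensus with radius $\delta$ if the following conditions hold.

1. For $w\in P_j$, we have $\omega_w^{j-1}=\omega_w^j$, and $\mu_{vw}^{j-1}=\mu_{vw}^j$ for every neighbor $v$ of $w$.
2. For every $j$ and $v\notin T_j$, the *foreign data* of $v$ are conditionally independent of $\omega_v^j$ given $(\mu_{vw}^j)_{w\in T_j}$. The foreign data are the seeds $\omega_v^l$ of copies $(v,l)$ foreign to $j$, and the messages $\mu_{vw}^l$ to copies $(w,l)$ foreign to $j$.
3. All copies in scenario $0$ start at $0$, and all copies in scenario $J$ start at $e$.

*Proof.* Let each copy $(w,j)$ run the protocol and dynamics of $w$ with seed $\omega_w^j$. At time $0$ it receives the messages $\mu_{vw}^j$. This is well defined by condition 1.

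At later times it receives, as the message of its neighbor $v$, what $(v,l)$ addresses to $w$. Here $l$ is an index of the receiving copy such that $v\notin T_l$. If there is no such index, it receives zero. If there are two, then $v$ and $w$ lie in the same component of the corresponding set $P$, and the two copies of $v$ coincide.

We claim that scenario $j$ is distributed as the normal agents in an admissible execution with $T^*=T_j$. In that execution every agent $v$ has the seed $\omega_v^j$ and is truthful at time $0$. The adversary knows the seeds of $T_j$, so it can sample their other seeds from the conditional law. By condition 2, it can also sample the foreign data of each normal agent from the messages received by $T_j$. It then simulates all foreign copies and sends the normal agents the messages specified above.

This simulation needs only messages addressed to $T_j$. Indeed, suppose that a foreign copy $(w,l)$ listens to $(v,l)=(v,j)$. Then $l=j\pm1$ and $v\in P_{\max(j,l)}$. If $w\notin T_j$, the neighbor $w$ would lie in the same set, and $(w,l)$ would not be foreign. This proves the claim.

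Suppose that the protocol succeeds in all $J+1$ scenarios. By validity, the states in scenario $0$ tend to zero. Consecutive scenarios share a copy, so agreement carries this limit to scenario $J$. Validity in scenario $J$ then gives $A^te\to0$, a contradiction. Hence some scenario fails with probability at least $1/(J+1)$. ∎

**Theorem 2.** Under Assumptions 1 and 2, some protocol achieves resilient consensus with a positive radius if and only if $\mathcal G$ is $\mathcal T$-bridged. In that case Algorithm 2 does so, and its radius is infinite when $\rho(A)=1$.

*Proof.* Sufficiency follows from Lemma 6 and Theorem 1. For necessity we apply Lemma 7 with $J=2$.

**Case 1: (C1) fails for $S,T$.** Split $\mathcal V\setminus(S\cup T)$ into nonempty sets $P,Q$ such that no link joins them and no agent outside $S\cap T$ has neighbors in both. Put
$$T_0=T_2=S,\qquad T_1=T,\qquad P_1=P,\qquad P_2=Q.$$
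An agent in $S\cap T$ has three equal seeds. For any other agent $v$, let $\omega_v^0$ and $\omega_v^2$ be independent, with states $0$ and $e$. Put $\omega_v^1=\omega_v^0$ if $v$ lies in $P$ or has a neighbor there, and put $\omega_v^1=\omega_v^2$ otherwise. Conditions 1 and 3 hold by construction.

For condition 2, suppose that $\omega_v^1=\omega_v^0$. For $j=2$, the foreign data are independent of $\omega_v^2$. For $j\in\{0,1\}$, only the data of index $l=1-j$ depend on $\omega_v^j$. Neither $v$ nor any of its neighbors lies in $Q$. So if $w$ is one of these agents and $(w,l)$ is foreign to $j$, then $w\in T_j$. Since $v\notin T_j$, the data of index $l$ consist only of messages $\mu_{vw}^j$ with $w\in T_j$, as required. If $\omega_v^1=\omega_v^2$, neither $v$ nor any of its neighbors lies in $P$, and the argument is symmetric.

**Case 2: (C2) fails for $T_0,T_1,T_2$.** We may assume that $E_0$ and $E_2$ are nonempty. Otherwise two of the sets cover $\mathcal V$, and we take those as $T_0,T_2$, with $T_1=\emptyset$. Put
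$$P_1=E_2=\mathcal V\setminus(T_0\cup T_1),\qquad P_2=E_0=\mathcal V\setminus(T_1\cup T_2).$$
No agent of any $E_k$ has neighbors in both of the other two. Choose the seeds as follows.

- For $v\in E_1$, let $\omega_v^0,\omega_v^2$ be independent, with states $0,e$. Put $\omega_v^1=\omega_v^0$ if $v$ has a neighbor in $E_2$, and $\omega_v^1=\omega_v^2$ otherwise.
- For $v\in E_2$, all states are $0$ and $\omega_v^1=\omega_v^0$. The seed $\omega_v^2$ equals them if $v$ has a neighbor in $E_0$, and is independent otherwise.
- For $v\in(T_1\cap T_2)\setminus T_0$, all states are $0$ and $\omega_v^1=\omega_v^0$. The seed $\omega_v^2$ is a fresh sample from the conditional law of $\omega_v^0$ given $(\mu_{vw}^0)_{w\in T_0}$.
- For $v\in E_0$ and $v\in(T_0\cap T_1)\setminus T_2$, use the preceding two rules with the indices $0,2$ and the states $0,e$ interchanged.
- For $v\in T_0\cap T_2$, the three seeds are equal.

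Condition 3 is immediate. For condition 1, the seeds of indices $1$ and $2$ coincide for every agent in or adjacent to $P_2=E_0$, except under the third rule. That rule preserves the messages to $T_0\supseteq E_0$. The set $P_1$ is treated symmetrically.

For condition 2, note that if $|l-j|=1$, then every copy $(w,l)$ foreign to $j$ has $w\in T_j$. Moreover, for $v\notin T_j$, the seed $\omega_v^l$ either equals $\omega_v^j$ or is independent of it. This settles $j=1$, and also the data of index $1$ when $j=0$.

Now let $j=0$ and consider the data of index $2$ for $v\notin T_0$. There are three possibilities. The seed $\omega_v^2$ is independent of $\omega_v^0$; or it is sampled using only the messages to $T_0$; or it equals $\omega_v^0$, with $v\in E_2$ adjacent to $E_0$. In the last case, $v$ has no copy of index $2$ and no neighbor in $E_1$. All its neighbors outside $T_2$ therefore lie in $T_0$. In every case the foreign data can be generated from the messages to $T_0$ and independent randomness. The case $j=2$ is symmetric. ∎

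### 5.3 Connectivity analysis

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\mathcal T$ be the $F$-total family with $F\ge1$. Call a graph *solvable* if it admits resilient consensus with a positive radius. If $M\le2F$, no graph is solvable. If $s=M-2F\ge1$, put $f=\lfloor F/2\rfloor$ and
$$\kappa^*=F+1+\max\Big\{0,\ f-s,\ \Big\lfloor\frac{2f-s}{3}\Big\rfloor\Big\}. \tag{3}$$

1. Every $\kappa^*$-connected graph on $M$ vertices is solvable, and some $(\kappa^*-1)$-connected graph on $M$ vertices is not.
2. If $M\ge3F$, a graph is solvable if and only if it is $(F+1)$-connected.
3. If $M>3F$ and $\mathcal G$ is $(F+1)$-connected, then $z$ can be computed in $H=O(FM)$ steps, with polynomially many transmitted numbers and arithmetic operations. This holds against any $F$ adversarial agents and links in total. The computation can be repeated forever on new data, using polynomially many keys distributed at time $0$.

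*Proof.* If $M\le2F$, two attack sets cover $\mathcal V$ and (C2) fails. Assume $s\ge1$.

*Sufficiency in part 1.* Let $i,j\notin S\cup T$. Give each vertex a weight equal to the number of the sets $S,T$ that contain it. The total weight is at most $2F$, so one of $F+1$ internally disjoint paths from $i$ to $j$ has weight at most one. That path proves (C1).

Suppose that (C2) fails. Each $E_k$ is nonempty because $M>2F$. Let $W=\mathcal V\setminus(E_0\cup E_1\cup E_2)$. Each agent of $W$ lies in at least two of the covering sets, so
$$|W|\le3F-M=F-s.$$
For $k\ne l$, let $D_{kl}$ be the set of agents of $E_k$ that have a neighbor in $E_l$. These six sets are disjoint, since (C2) fails.

If one of them is empty, we may assume that no link joins $E_0$ and $E_1$. Then both $W\cup D_{20}$ and $W\cup D_{21}$ separate $E_0$ from $E_1$. Since $|E_2|\le F$, the smaller cut has size at most $F-s+f<\kappa^*$.

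Suppose that all six are nonempty. Deleting $W\cup D_{01}\cup D_{20}$ separates the rest of $E_0$, which contains $D_{02}$, from $E_1$. By symmetry, $W$ forms a cut together with any two of $D_{01},D_{12},D_{20}$, or any two of $D_{10},D_{21},D_{02}$. One of these two triples has total size at most $\lfloor(M-|W|)/2\rfloor$. Its two smallest members give a cut of size at most
$$|W|+\Big\lfloor\frac23\Big\lfloor\frac{M-|W|}{2}\Big\rfloor\Big\rfloor\le F-s+\Big\lfloor\frac{2(f+s)}3\Big\rfloor=F+\Big\lfloor\frac{2f-s}{3}\Big\rfloor<\kappa^*.$$
Here we used that the left side is nondecreasing in $|W|$. Thus a $\kappa^*$-connected graph satisfies (C2), and Theorem 2 applies.

*Sharpness in part 1.* In the following graphs, each *group* is a clique and the agents of $W$ are adjacent to all other agents. In a row or ring of groups, consecutive groups are completely joined.

If the maximum in (3) is zero, take $|W|=F$ and two nonempty groups with no links between them. The graph is $F$-connected, and (C1) fails for $S=T=W$.

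If the maximum is $f-s>0$, take $|W|=F-s$ and a row of four groups of sizes $s,f,F-f,s$. Every cut contains $W$ and an inner group, so the connectivity is $F-s+f$. Let $T_0$ be $W$ with the first group, $T_1$ be $W$ with the last group, and $T_2$ be the two inner groups. These sets violate (C2).

If the maximum is $\lfloor(2f-s)/3\rfloor>0$, then $F\ge s+3$. Write $F+2s=6g+r$ with $0\le r\le5$. Then $g\ge\lfloor(s+1)/2\rfloor$, so $2g\ge s$. Take $|W|=F-s$ and a ring of six groups, of which $r$ consecutive ones have size $g+1$ and the others have size $g$.

Every cut contains $W$ and two nonconsecutive groups. Two such groups have at least $2g$ agents, and at least $2g+1$ if $r\ge4$. This bound equals $\lfloor\frac23\lfloor(F+2s)/2\rfloor\rfloor$, so the graph is $(\kappa^*-1)$-connected.

Split the ring into three pairs of consecutive groups $E_0,E_1,E_2$. Split $W$ into sets $W_k$ of sizes $|E_k|-s$, which are nonnegative and sum to $F-s$. The sets $T_k=E_k\cup(W\setminus W_k)$ have size $F$ and violate (C2).

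*Part 2.* If $M\ge3F$, then $s\ge2f$ and $\kappa^*=F+1$. A graph that is not $(F+1)$-connected has a cut $T$ of size at most $F$, and (C1) fails for $S=T$.

*Part 3.* Lemma 2 turns $\mathcal G$ into a complete network with reliable links between normal agents, at a cost of $5M$ steps per round. On a complete network with $M>3F$, there is a deterministic protocol for arbitrary values in which the normal agents decide the same value, and decide their common input if they have one. It takes $O(F)$ rounds and has polynomial cost [20,21].

Each agent sends its initial state to all agents, and this protocol is run on each of the $M$ entries. The normal agents obtain a common list in which every normal entry is correct. In each coordinate, let $z$ be the $(F+1)$-st smallest entry. At most $F$ entries are adversarial and $M>2F$, so $z$ lies in the required box. Replacing Lemma 2 by Lemma 3 allows indefinite repetition. ∎

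We add three remarks on the scope of these results.

1) **Randomization is necessary.** Suppose that the protocol is deterministic and that $\mathcal G-(S\cup T)$ splits into nonempty sets $P,Q$ with no links between them. Apply Lemma 7 with $(T_0,\dots,T_3)=(S,T,S,T)$ and $(P_1,P_2,P_3)=(P,Q,P)$. In all four scenarios, give $S$ the state $e$ and $T\setminus S$ the state $0$. Give $P$ the states $(0,0,e,e)$ and $Q$ the states $(0,e,e,e)$. Conditions 1 and 3 hold, and condition 2 is trivial. Thus, under $F$-total attacks, no deterministic protocol meets Definition 2 on a graph with a cut of size at most $2F$.

2) **The attack-free step is necessary.** If attacks may start at time $0$, route the first messages in Lemma 7 like all later ones, and give distinct copies independent tapes. The two cases of Theorem 2 then apply to every cut $S\cup T$ and every cover by three attack sets. This recovers the classical conditions [4,5].

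3) **Relation to partial broadcast.** Condition (C2) resembles the conditions known for networks equipped with physical three-party broadcast channels [22]. Lemma 5 shows that one attack-free step creates such a channel on every path of three agents, provided that (C1) holds.

## 6 Examples

**Example 1: Sparse networks.** A ring of any length is $2$-connected, so it tolerates one Byzantine agent. A ring of at least four agents is not even $2$-robust.

The six-agent network in [1, Example 1] consists of two triangles joined by a perfect matching. It is $3$-connected, although the two triangles show that it is not $2$-robust. Its agents are controllable oscillators with $\rho(A)=1$. By Theorems 2 and 3, they can reach resilient consensus from all initial states against any two Byzantine agents, within their input bounds. This network violates both classical requirements, $M\ge7$ and connectivity $5$.

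**Example 2: $F$-local attacks.** Start with a clique of $4F$ agents, which is $2F$-robust. Add a layer $L_1$ of $2F$ agents adjacent to the whole clique. Then add a layer $L_2$ of $2F$ agents adjacent to all of $L_1$, and one agent $y$ adjacent to all of $L_2$. There are no links within a layer.

Adding an agent with at least $2F$ neighbors preserves $2F$-robustness [2], so the graph is $2F$-robust. Let $S$ contain half of each layer and $T$ the other halves. Both sets are $F$-local. Agent $y$ is at distance three from the clique, so (C1) fails.

Hence no protocol meets Definition 2 on this graph. When attacks may go undetected and validity is required, the bound $F+1$ sought in [1] therefore holds for $F$-total attacks with $M\ge3F$, but fails for $F$-local attacks.

## 7 Conclusion

We have characterized the networks on which input-constrained linear agents can reach resilient consensus after one attack-free step. Against $F$ adversarial agents in a network of at least $3F$ agents, that step and local randomness lower the required connectivity from $2F+1$ to $F+1$.

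The model assumes a known graph, synchronous exact messages and no disturbances. Outside part 3 of Theorem 3 we make no efficiency claim, since the general protocol enumerates attack sets recursively. When $\rho(A)>1$, the guaranteed radius depends on the duration of the agreement phase. Efficient protocols for $2F<M\le3F$, unknown topologies and longer attack-free periods remain to be studied.
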